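# Approximation property of birational diffeomorphisms of non-rational real surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Birational diffeomorphisms are the rational self-maps of a real algebraic surface that, together with their rational inverses, are defined at every real point. Kollár and Mangolte proved that on a rational surface they approximate every diffeomorphism. They predicted that conic bundles with four singular fibres are the only other surfaces with this property. We settle this prediction by computing the closure of the group of birational diffeomorphisms for every geometrically rational surface with two or three real components. The closure contains all diffeomorphisms isotopic to the identity, as we show by adapting a reduction developed for invertible neural networks. Up to permutations of components, it is the stabilizer of a canonical normal subgroup in the fundamental group of each component. Density therefore holds for minimal conic bundles with four singular fibres, but also for many surfaces with three components. Once a component has four crosscaps, the closure has infinite index.

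## 1 Introduction

A *birational diffeomorphism* of a real algebraic surface is a birational self-map $f$ such that $f$ and $f^{-1}$ are defined at all real points. These maps form the automorphism group $\mathrm{Aut}(X)$ of the real locus $X$. Since non-real base points are allowed, the group can be infinite-dimensional, and one may ask which diffeomorphisms of $X$ it approximates.

Kollár and Mangolte [11] showed that $\mathrm{Aut}(X)$ is dense in $\mathrm{Diff}(X)$ when the surface is rational over $\mathbb R$, and observed that density fails when it is not rational over $\mathbb C$. Between these cases lie the geometrically rational surfaces with disconnected real locus. About them they wrote [11, §5]: "Conic bundles with 4 singular fibers are probably the only other case where the analog of (4) holds", where (4) is their density theorem. Blanc and Mangolte [3] later proved that $\mathrm{Aut}(X)$ is highly transitive on each component when there are at most three components. To our knowledge, however, density was not known for any non-rational surface, even within the identity component of $\mathrm{Diff}(X)$.

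In this work, we determine the closure of $\mathrm{Aut}(X)$ for all geometrically rational surfaces with two or three components. These are the surfaces birational to minimal conic bundles with four or six singular fibres.

There are two obstacles. (i) The proof for rational surfaces starts from Lukackiĭ's theorem, which uses the representation theory of a Lie group acting transitively on the sphere. No such algebraic group acts on our surfaces. (ii) Some mapping classes of rational surfaces are realized by Cremona transformations with four real base points, and these have no counterpart here.

For (i), we use the strategy of Ishikawa et al. [8] for invertible neural networks. By the simplicity of diffeomorphism groups, they reduce a general diffeomorphism to flow endpoints, and these to maps that change a single coordinate. The latter are then approximated by coupling layers. A conic bundle has natural coupling layers: keep the base coordinate, and move each fibre by a Möbius transformation depending on it.

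Obstacle (ii) turns out to be a real obstruction. We identify it and prove that, apart from permutations of components, it is the only one.

**Our contributions.**

1. On a geometrically rational surface with two or three components, every diffeomorphism isotopic to the identity is a limit of automorphisms. Values at finitely many points can be matched exactly (Theorem 1).
2. We construct a normal subgroup of the fundamental group of each component that all automorphisms respect (Theorem 2), and show that it determines the closure of $\mathrm{Aut}(X)$ (Theorem 3).
3. We decide density for all these surfaces (Theorems 4 and 5). The density predicted by Kollár and Mangolte holds, but it is not the only other case, and it can be destroyed by four blow-ups.

Among all real surfaces, one family with four components and countable automorphism groups remains undecided (Section 4.3).

**Notation.** A table of symbols precedes the appendices, which contain the proofs. Statement numbers for [3] and [11] refer to their arXiv versions.

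## 2 Preliminaries and Related Work

This section introduces the surfaces, the layers and the topological data that we use, and then reviews earlier results.

### 2.1 Real Surfaces

Let $\mathcal X$ be a smooth, projective, geometrically irreducible surface over $\mathbb R$ with $X=\mathcal X(\mathbb R)\neq\emptyset$. The number $r$ of connected components of $X$ is a birational invariant. We call $X$ *rational*, or *geometrically rational*, if $\mathcal X$ is birational to $\mathbb P^2$ over $\mathbb R$, or over $\mathbb C$, respectively. An *isomorphism* of real loci is a birational map which, with its inverse, is defined at all real points.

We give $\mathrm{Diff}(X)$ the $C^\infty$ topology. Its identity component is $\mathrm{Diff}_0(X)$, and $G(X)$ denotes the closure of $\mathrm{Aut}(X)$.

**Definition 1 (Standard models).** For real numbers $a_1<\dots<a_{2r}$, put $P(x)=-\prod_j(x-a_j)$ and
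$$S=\{(x,w)\in\mathbb R\times\mathbb C:\ |w|^2=P(x)\}.$$
This is a union of $r$ spheres, one over each interval $I_i=[a_{2i-1},a_{2i}]$. We put $I=\bigcup_i I_i$. For a finite set $Z\subset S$, the blow-up of $S$ at $Z$ is denoted by $S_Z$.

A *Mori model* is a del Pezzo surface of real Picard rank one, or a conic bundle over $\mathbb P^1$ of real Picard rank two. The latter is also called a *minimal conic bundle*.

**Fact 1** (Comessatti [5]; see [3, Theorem 7, Proposition 9, Lemmas 15 and 17]). *Let $X$ be geometrically rational. It is rational if and only if $r=1$. If $2\le r\le4$, then $\mathcal X$ has a birational morphism to a Mori model, and the real locus of every Mori model birational to $\mathcal X$ consists of $r$ spheres. If $r\in\{2,3\}$, these models are conic bundles with $2r$ singular fibres, and their real loci are isomorphic to standard models.*

**Fact 2** (Iskovskikh [9, Theorem 2.5]). *Every birational map between Mori models is a composition of links $\mathcal S\leftarrow\mathcal T\rightarrow\mathcal S'$. Here $\mathcal S$ and $\mathcal S'$ are Mori models, and each arrow is an isomorphism, the blow-up of one real point, or the blow-up of one pair of conjugate points.*

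**Fact 3** (Blanc and Mangolte [3, Theorems 1 and 2]). *Let $X$ be geometrically rational with $r\le3$. Let $(p_j)$ and $(q_j)$ be tuples of distinct points, with $p_j$ and $q_j$ in the same component for each $j$. Then some automorphism sends each $p_j$ to $q_j$. If $r=2$ and the two components are homeomorphic, some automorphism exchanges them.*

It follows that **every geometrically rational $X$ with $r\in\{2,3\}$ is isomorphic to some $S_Z$**. Indeed, factor the morphism of Fact 1 into blow-ups. Non-real centres do not change the real locus. By Fact 3, each real centre can be moved off the earlier exceptional curves before it is blown up.

### 2.2 Coupling Layers

**Definition 2 (Möbius coupling layers).** For $\alpha,\beta\in\mathbb C[x]$ with $\alpha\bar\alpha-P\beta\bar\beta\not\equiv0$, define
$$h_{\alpha,\beta}(x,w)=\Bigl(x,\ \frac{\alpha w+P\beta}{\bar\beta w+\bar\alpha}\Bigr).$$

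On $S$ we have $|\alpha w+P\beta|^2=P\,|\bar\beta w+\bar\alpha|^2$. Hence $h_{\alpha,\beta}$ is a real birational self-map of $S$, with inverse $h_{\bar\alpha,-\beta}$. It belongs to $\mathrm{Aut}(S)$ whenever $|\alpha|^2>P|\beta|^2$ on $I$.

### 2.3 Crosscap Systems

Let $M$ be a sphere or a closed connected non-orientable surface. Its number of *crosscaps* is $g=2-\chi(M)$.

**Definition 3 (Systems and moves).** A *system* on $M$ is a set $C=\{e_1,\dots,e_g\}$ of $g$ disjoint, smooth, one-sided simple closed curves. A *move* replaces one curve so as to give another system. The *kernel* $N(C)$ is the normal subgroup of $\pi_1(M)$ generated by the squares of the curves in $C$.

Removing Möbius bands around the $e_i$ leaves a sphere with $g$ holes. Thus $(M,C)$ is diffeomorphic to a sphere blown up at $g$ points, with its exceptional curves. Van Kampen's theorem gives
$$\pi_1(M)=\langle c_1,\dots,c_g\mid c_1^2\cdots c_g^2\rangle,\qquad \pi_1(M)/N(C)=W_g:=\langle s_1,\dots,s_g\mid s_1^2,\dots,s_g^2\rangle,\tag{1}$$
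where $c_i$ is freely homotopic to $e_i$. The image in $W_g$ of a loop transverse to $C$ is its *crossing word*, which has a letter $s_i$ for each crossing of $e_i$.

On a disconnected surface, systems and kernels are taken componentwise. Normal subgroups do not depend on base points, so diffeomorphisms act on kernels.

### 2.4 Related Work

Lukackiĭ [12] treated the sphere through its Lie algebra of polynomial vector fields. Building on Biswas and Huisman [2], Huisman and Mangolte [7] proved multiple transitivity for rational surfaces using fibrewise rotations, which are the layers with $\beta=0$. General fibrewise automorphisms of the sphere are studied by Robayo [15]. See [13] for a survey.

The closest works are [11] and [3]. From [11] we take the device of matching finitely many points and then lifting to a blow-up. The transitivity theorem of [3] is an input to our proof. That paper also proves non-density for many surfaces with at least three components. Our obstruction is of a different kind, since it applies even when $\mathrm{Aut}(X)$ is as transitive as $\mathrm{Diff}(X)$. Moncet [14] obtained non-density results for the smaller group of biregular automorphisms of $\mathcal X$.

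The order of reductions in Appendix A follows [8]. We carry them out on vector fields, as in [12] and in Andersén–Lempert theory [1]. The idea of using brackets to find a module over functions inside a Lie algebra of vector fields appears in Kaliman and Kutzschebauch [10]. Deng et al. [6] recently approximated real diffeomorphisms by holomorphic automorphisms, which need not be algebraic. The surgery in Appendix B adapts the classical wave argument for Heegaard diagrams to one-sided curves.

## 3 General Framework

We describe $G(X)$ in two stages: first its identity component, and then its mapping classes.

### 3.1 Approximation in the Identity Component

**Theorem 1.** *Let $X$ be geometrically rational with $r\in\{2,3\}$.*

1. *$G(X)$ contains $\mathrm{Diff}_0(X)$.*
2. *For every finite set $Q\subset X$, each $f\in G(X)$ is a limit of automorphisms that agree with $f$ on $Q$.*

The proof is in Appendix A. Coupling layers act on each fibre through the three-dimensional group $\mathrm{PSL}_2(\mathbb R)$. The main step shows that brackets with their conjugates enlarge this action to arbitrary motions along the fibres.

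### 3.2 Equivalence of Approximation Properties

A blown-up surface can be contracted in many ways, which give different systems of exceptional curves. For non-rational surfaces, they all have the same kernel.

**Theorem 2 (Canonical kernel).** *Every geometrically rational $X$ with $2\le r\le4$ carries a kernel $N_X$, of the form $N(C)$ for some system $C$, with the following properties.*

1. *Every isomorphism $X\to X'$ sends $N_X$ to $N_{X'}$.*
2. *If $X$ is obtained from a Mori model by blowing up distinct real points, then $N_X$ is the kernel of the system of exceptional curves.*

Our main theorem says that this invariant is complete. An element of $G(X)$ permutes the components as some automorphism does, so the hypothesis on $f$ below is necessary.

**Theorem 3 (Closure of the automorphism group).** *Let $X=S_Z$ with $r\in\{2,3\}$, and let $C_0$ be its system of exceptional curves. Suppose that $f\in\mathrm{Diff}(X)$ permutes the components in the same way as some automorphism. The following are equivalent.*

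1. *$f$ is a limit of automorphisms.*
2. *For every finite $Q\subset X$, $f$ is a limit of automorphisms that agree with $f$ on $Q$.*
3. *$f$ preserves $N_X$.*
4. *$f(C_0)$ is obtained from $C_0$ by finitely many moves.*

Theorems 2 and 3 are proved in Appendices C and D.

*Remark.* For $g\ge1$, the orientation double cover of $M$ bounds a handlebody of genus $g-1$ in which the preimages of the $e_i$ bound discs. The group $N(C)$ consists of the loops that become trivial in this handlebody. Thus condition 3 defines a non-orientable analogue of the handlebody group.

## 4 Application of the General Framework

To apply Theorem 3, we need to know how restrictive condition 3 is. The following is proved in Appendix B.

**Proposition 1.** *Let $C$ be a system on a connected surface $M$ with $g$ crosscaps. If $g\le3$, every diffeomorphism of $M$ preserves $N(C)$. If $g\ge4$, there is a Dehn twist none of whose nonzero powers preserves $N(C)$.*

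Preserving $N_X$ depends only on the isotopy class, and $\mathrm{Diff}_0(X)$ is open. So $G(X)$ preserves $N_X$ by Theorem 2, and the powers of this twist lie in distinct cosets of $G(X)$.

**Corollary 1.** *If $X$ is geometrically rational, $2\le r\le4$, and some component has at least four crosscaps, then $G(X)$ has infinite index in $\mathrm{Diff}(X)$.*

### 4.1 Surfaces with Two Components

When $r=2$, the hypothesis on $f$ in Theorem 3 always holds, by Fact 3. Proposition 1 then gives the following.

**Theorem 4.** *Let $X$ be geometrically rational with two components. Then $\mathrm{Aut}(X)$ is dense in $\mathrm{Diff}(X)$ if and only if each component has at most three crosscaps. In that case, density also holds for the subgroups fixing any finite set of marked points.*

A minimal conic bundle with four singular fibres has two spheres as its real locus. It therefore has the density property predicted in [11], including the version with marked points.

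The property does not extend to the whole birational class. For example, take
$$y^2+z^2=-(x^2-1)(x^2-4).$$
Density holds after blowing up three points on each sphere. It fails after blowing up four points on one sphere.

### 4.2 Surfaces with Three Components

Theorem 3 and Proposition 1 likewise give the following.

**Theorem 5.** *Let $X$ be geometrically rational with three components. Then $\mathrm{Aut}(X)$ is dense in $\mathrm{Diff}(X)$ if and only if*

1. *each component has at most three crosscaps, and*
2. *every permutation of the components induced by a diffeomorphism is induced by an automorphism.*

*In that case, density also holds with any finite set of marked points.*

Condition 2 is decided explicitly in [3, Theorem 2], and it is vacuous when no two components are homeomorphic. For example, take
$$y^2+z^2=-(x^2-1)(x^2-4)(x^2-9),$$
and blow up one point on the first sphere and two points on the second. The resulting surface has a dense automorphism group. It is birational neither to the plane nor to a minimal conic bundle with four singular fibres. This disproves the uniqueness part of the prediction.

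### 4.3 Other Real Surfaces

Density holds for rational surfaces and fails for surfaces that are not geometrically rational [11, Theorem 4 and §5]. For a geometrically rational surface with $r\ge4$, there are three possibilities [3, Corollary 11 and Theorem 25]:

- $\mathrm{Aut}(X)$ preserves a conic bundle;
- $\mathrm{Aut}(X)$ is finite;
- $\mathcal X$ is a blow-up of a del Pezzo surface of degree two with four real spheres, and $\mathrm{Aut}(X)$ is countable.

Density fails in the first two cases, and Corollary 1 applies to the third.

**Corollary 2.** *Let $X$ be any real surface having a component of Euler characteristic at most $-2$. Then $\mathrm{Aut}(X)$ is dense in $\mathrm{Diff}(X)$ if and only if $X$ is rational.*

The only surfaces for which we do not decide density are those of the third kind with at most three crosscaps on each component.

## 5 Conclusion

We determined which diffeomorphisms of a geometrically rational real surface with two or three components are limits of birational ones. The reduction to coupling layers shows that there is no obstruction within an isotopy class. Apart from permutations of components, the only obstruction between isotopy classes is the kernel $N_X$, which becomes restrictive at four crosscaps.

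It remains to decide density for the family left in Section 4.3. Its automorphism groups contain no continuous families, so the method of Appendix A does not apply.

# Appendices

| Notation | Meaning |
|---|---|
| $G(X)$ | Closure of $\mathrm{Aut}(X)$ in $\mathrm{Diff}(X)$ |
| $\mathfrak g(X)$ | Smooth vector fields whose flows lie in $G(X)$ |
| $S$, $S_Z$ | Standard model and its blow-up at $Z$ |
| $\theta$ | Argument of $w$ on $S$, defined where $w\ne0$ |
| $V(\varphi)$ | Derivative of a function $\varphi$ along a field $V$ |
| $N(C)$, $N_X$ | Kernel of a system, and canonical kernel |
| $W_g$ | Free product of $g$ groups of order two |

## A Proof of Theorem 1: Approximation in the identity component

We give the overall argument first, and then prove the lemmas it uses. Throughout, $X=S_Z$ with $r\in\{2,3\}$.

### A.1 Proof of Theorem 1

Lemmas 1 and 2 give $\mathrm{Diff}_0(S)\subset G(S)$. Now let $V$ be a vector field on $S_Z$ supported away from the exceptional curves. Its flow is the lift of a flow on $S$ that fixes $Z$, so $V\in\mathfrak g(S_Z)$ by Lemma 6. Lemma 1 then gives statement 1 for $S_Z$, and Lemma 5 gives statement 2. ∎

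### A.2 Step 1: From $\mathrm{Diff}_0$ to flow endpoints

**Fact 4** (Thurston [17]). *For a closed connected manifold $M$, the group $\mathrm{Diff}_0(M)$ is simple.*

A *family* means diffeomorphisms $f_t$, defined for small $|t|$ and jointly smooth in $t$ and the point, with $f_0=\mathrm{Id}$. Its *velocity* is the field $\partial_tf_t|_{t=0}$.

**Lemma 1.** *The set $\mathfrak g(X)$ is a closed, $G(X)$-invariant Lie algebra, and it contains the velocity of every family in $G(X)$. Suppose that each component of $X$ has a nonempty open subset such that all fields supported in it lie in $\mathfrak g(X)$. Then $\mathrm{Diff}_0(X)\subset G(X)$.*

*Proof.* If $f_t$ has velocity $V$, then $(f_{t/m})^m\to\exp(tV)$ in the $C^\infty$ topology as $m\to\infty$. This is the convergence of a consistent one-step scheme, applied to the induced maps on jets of each order. Hence velocities of families in $G(X)$ lie in $\mathfrak g(X)$.

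The family $\exp(tV)\exp(tV')$ shows that $\mathfrak g(X)$ is a vector space. It is closed because flows depend continuously on fields, and it is invariant by conjugation of flows. Differentiating $\exp(tV)^*V'$ at $t=0$ shows that it is closed under brackets.

Under the hypothesis, Fact 3 shows that every point has a neighbourhood such that all fields supported in it lie in $\mathfrak g(X)$. By a partition of unity, $\mathfrak g(X)$ contains all fields. For each component $M$, the flow endpoints $\exp V$ with $V$ supported in $M$ generate a nontrivial normal subgroup of $\mathrm{Diff}_0(M)$. Fact 4 completes the proof. ∎

### A.3 Step 2: From flow endpoints to single-coordinate fields

**Lemma 2.** *The surface $S$ satisfies the hypothesis of Lemma 1.*

*Proof.* Fix a component, and a circle $\{x=\text{const}\}$ in it. By Fact 3, some $f\in\mathrm{Aut}(S)$ sends two points of this circle to points with different values of $x$. Thus $x'=x\circ f$ is not constant on the circle, and $dx\wedge dx'\neq0$ at one of its points $o$.

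Apply Lemma 4 below to $(f,o)$. Apply it also to $(f^{-1},f(o))$, and pull the result back by $f$. We obtain fields $\xi$ and $\xi'$, nonzero at $o$ and tangent to the level curves of $x$ and $x'$ respectively, such that
$$C^\infty(S)\,\xi+C^\infty(S)\,\xi'\subset\mathfrak g(S).$$
They form a frame near $o$, so the left side contains every field supported near $o$. ∎

### A.4 Step 3: From single-coordinate fields to coupling layers

Write $\mathfrak g=\mathfrak g(S)$. Let $\mathfrak s$ be the space of fields
$$\bigl(u_0(x)+u_1(x)\cos\theta+u_2(x)\sin\theta\bigr)\,\partial_\theta,$$
where the $u_j$ are smooth and compactly supported in the interior of $I$.

For $a\in\mathbb R[x]$ and $b\in\mathbb C[x]$, the layers $h_{1+ita/2,\,tb}$ form a family in $\mathrm{Aut}(S)$. Its velocity is
$$\dot x=0,\qquad \dot w=iaw+Pb-\bar bw^2,$$
that is, $\dot\theta=a+2\sqrt P\,\mathrm{Im}(be^{-i\theta})$. Approximating smooth $a$ and $b$ by polynomials gives $\mathfrak s\subset\mathfrak g$.

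The fields $\partial_\theta$, $\cos\theta\,\partial_\theta$ and $\sin\theta\,\partial_\theta$ span the perfect Lie algebra $\mathfrak{sl}_2(\mathbb R)$. Using a cutoff in $x$, we see that $\mathfrak s$ is spanned by brackets of its elements.

**Lemma 3.** *Let $\mathcal R$ be the closed subalgebra of $C^\infty(S)$ generated by $1$, $x$ and the functions $V(x)$ with $V\in\mathfrak g$. Then $\mathcal R\,\mathfrak s\subset\mathfrak g$.*

*Proof.* Let $\eta_1$ and $\eta_2$ be smooth multiples of $\partial_\theta$, supported away from $\{w=0\}$. Since they are pointwise proportional, $\eta_1(\varphi)\eta_2=\eta_2(\varphi)\eta_1$ for every function $\varphi$. Hence
$$[\varphi\eta_1,\eta_2]+[\eta_1,\varphi\eta_2]=2\varphi\,[\eta_1,\eta_2].\tag{2}$$

Let $V$ be any field, and put $v=V(x)$ and $Y=[\eta_1,V]$. Then $Y(x)=\eta_1(v)$ and $[x\eta_1,V]=xY-v\eta_1$. Therefore
$$[x\eta_2,Y]=x[\eta_2,Y]-\eta_1(v)\eta_2,$$
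$$[\eta_2,[x\eta_1,V]]=x[\eta_2,Y]-\eta_2(v)\eta_1-v[\eta_2,\eta_1].$$
Subtracting gives
$$[x\eta_2,[\eta_1,V]]-[\eta_2,[x\eta_1,V]]=V(x)\,[\eta_2,\eta_1].\tag{3}$$

Let $\mathcal A=\{\varphi\in C^\infty(S):\varphi\mathfrak s\subset\mathfrak g\}$. This is a closed subspace containing $1$, and $x\mathcal A\subset\mathcal A$ because $x\mathfrak s\subset\mathfrak s$.

Take $\varphi\in\mathcal A$, $V\in\mathfrak g$ and $\xi_1,\xi_2\in\mathfrak s$. For both choices $(\eta_1,\eta_2)=(\varphi\xi_1,\xi_2)$ and $(\xi_1,\varphi\xi_2)$, the left side of (3) lies in $\mathfrak g$. Adding the two identities and using (2), we obtain $V(x)\varphi\,[\xi_1,\xi_2]\in\mathfrak g$. These brackets span $\mathfrak s$, so $V(x)\varphi\in\mathcal A$. Thus $\mathcal R\subset\mathcal A$. ∎

**Lemma 4.** *Let $f\in\mathrm{Aut}(S)$, and suppose that $dx\wedge d(x\circ f)\ne0$ at $o$. Then there is $\xi\in\mathfrak s$ with $\xi(o)\neq0$ and $C^\infty(S)\,\xi\subset\mathfrak g$.*

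*Proof.* Put $x'=x\circ f$. Since $dx\neq0$ at $o$ and at $f(o)$, neither point lies in $\{w=0\}$. Let $F$ be the circle $\{x=x(o)\}$.

Choose $\eta\in f^*\mathfrak s$ with $\eta(o)\ne0$. It is tangent to the level curves of $x'$, so $\eta(x)\neq0$ at $o$. The field $V=(x'-x'(o))\,\eta$ also lies in $f^*\mathfrak s\subset\mathfrak g$. The function
$$\varphi=V(x)=(x'-x'(o))\,\eta(x)$$
has nonzero derivative along $F$ at $o$.

Let $k$ be a composition of flows of elements of $\mathfrak s$. Since $x\circ k=x$, we have $\varphi\circ k=(k^*V)(x)\in\mathcal R$. These maps $k$ act on $F$ as $\mathrm{PSL}_2(\mathbb R)$, which is transitive on ordered pairs of distinct points. So the functions $\varphi\circ k$ separate the points of $F$, and at each point one of them has nonzero derivative along $F$. By compactness, finitely many of them, say $\varphi_1,\dots,\varphi_l$, embed $F$ in $\mathbb R^l$.

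The map $\Phi=(x,\varphi_1,\dots,\varphi_l)$ is injective on $F$ and is an immersion at the points of $F$. It therefore embeds a neighbourhood of some closed annulus $A=\{|x-x(o)|\le\delta\}$. Every $\psi\in C^\infty(S)$ agrees on $A$ with $\Psi\circ\Phi$ for some $\Psi\in C^\infty(\mathbb R^{l+1})$. By polynomial approximation, $\Psi\circ\Phi\in\mathcal R$.

Choose $\xi=u(x)\partial_\theta\in\mathfrak s$ supported in $A$, with $\xi(o)\ne0$. Then $\psi\xi=(\Psi\circ\Phi)\,\xi\in\mathfrak g$ by Lemma 3. ∎

### A.5 Marked points and blow-ups

A diffeomorphism $f$ preserving a finite set $Q$ lifts to the blow-up at $Q$. In coordinates centred at a point of $Q$ and at its image, write $f(u)=A(u)u$ with $A(u)=\int_0^1Df(tu)\,dt$. The lift is
$$(u,\ell)\mapsto(f(u),A(u)\ell),$$
where $\ell$ is a line through the origin containing $u$. Thus lifting is continuous for the $C^\infty$ topology and takes families to families. Automorphisms lift to automorphisms.

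**Lemma 5.** *Suppose that $\mathrm{Diff}_0(X)\subset G(X)$. Then statement 2 of Theorem 1 holds for $X$.*

*Proof.* Let $E$ be the set of velocities of families in $\mathrm{Aut}(X)$. It is an $\mathrm{Aut}(X)$-invariant vector space, so its closure $\bar E$ is $\mathrm{Diff}_0(X)$-invariant. If $a\neq0$ is a real polynomial vanishing on $x(Z)$, the family $h_{1+ita/2,\,0}$ lifts to $X$. Its velocity does not vanish identically on any component.

Let $q\in f(Q)$. By invariance, some $\xi\in\bar E$ has $\xi(q)\ne0$. Let $k\in\mathrm{Diff}_0(X)$ fix $q$ and be supported in a small disc around it. The field $k_*\xi-\xi\in\bar E$ vanishes at the other points of $f(Q)$. As $k$ varies, its values $(Dk(q)-\mathrm{Id})\xi(q)$ span $T_qX$. Hence evaluation maps $\bar E$ onto $\bigoplus_{q\in f(Q)}T_qX$. The target is finite-dimensional, so $E$ also maps onto it.

Composing $2|Q|$ suitable families, we obtain automorphisms $k_t$, for small $t\in\mathbb R^{2|Q|}$, such that $k_0=\mathrm{Id}$ and $t\mapsto(k_t(q))_{q\in f(Q)}$ is a local diffeomorphism at $0$. Let $f_m\to f$ with $f_m\in\mathrm{Aut}(X)$. For large $m$ there are $t_m\to0$ such that $k_{t_m}\circ f=f_m$ on $Q$. The automorphisms $k_{t_m}^{-1}\circ f_m$ agree with $f$ on $Q$ and converge to $f$. ∎

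Lemma 5 and the continuity of lifting give the following.

**Lemma 6.** *Suppose that $\mathrm{Diff}_0(X)\subset G(X)$, and let $Y$ be the blow-up of $X$ at a finite set $Q$. If $f\in G(X)$ preserves $Q$, then its lift lies in $G(Y)$.*

## B Properties of crosscap systems

We use the following property of free products. A word in $W_g$ of length at least two, with no two cyclically consecutive letters equal, has infinite order.

### B.1 Kernels and moves

**Lemma 7.** *Two systems have the same kernel if and only if they are related by finitely many moves.*

*Proof.* We may work on one component $M$, with $g\ge1$. By (1), $N(C)$ is normally generated by the squares of any $g-1$ curves of $C$. So moves do not change it.

Conversely, suppose that $N(C)=N(C')$. A small perturbation of one curve is a move. After changing $C$ by moves, we may therefore assume that it is transverse to $C'$ and that the number of intersection points is as small as possible.

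Suppose that an arc $\alpha$ of some $e'\in C'$ has two distinct endpoints on the same curve $e\in C$, and that its interior misses $C$. The endpoints divide $e$ into arcs $\beta_1$ and $\beta_2$. The mod 2 classes of the simple closed curves $\alpha\cup\beta_1$ and $\alpha\cup\beta_2$ add up to $[e]$. So one of them, say $\alpha\cup\beta_1$, is one-sided. It is disjoint from the other curves of $C$.

Smooth this curve and push it slightly off $\alpha$. Near $\alpha$, the result need not cross $e'$ if the two ends of $\beta_1$ arrive on the same side of $\alpha$, and it need cross only once otherwise. Its remaining intersections with $C'$ are interior points of $\beta_1$. Replacing $e$ by this curve is thus a move that lowers the number of intersections, which is a contradiction.

Hence the crossing word of each $e'\in C'$ either has length at most one, or has no two cyclically consecutive letters equal. Its square is trivial, because $N(C')=N(C)$. So its length is at most one. The length is not zero, since $M\setminus C$ is orientable.

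Thus $e'$ meets exactly one curve $e\in C$, and meets it once. Each system is an orthonormal basis of $H_1(M;\mathbb Z/2)$ for the intersection form. It follows that $[e']=[e]$ and that $e'\mapsto e$ is a bijection. We can now replace each $e$ by its partner $e'$, one at a time, and the curves remain disjoint at every stage. ∎

### B.2 Kernels and blow-ups

Let $\eta:M_1\to M_0$ be the blow-up of a point $p$. For a system $C$ on $M_0$ that misses $p$, let $\eta^*C$ be the system formed by the preimages of its curves and the exceptional curve. Any system can be moved off $p$ by an isotopy, which does not change its kernel.

**Lemma 8.** *Let $C$ and $C'$ be systems missing $p$. Then $N(\eta^*C)=N(\eta^*C')$ if and only if $N(C)=N(C')$.*

*Proof.* Take a Möbius band around the exceptional curve that misses the preimages of $C$ and $C'$. Collapsing its boundary gives a map $M_1\to M_0\vee\mathbb{RP}^2$. The composition
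$$\pi_1(M_1)\to\pi_1(M_0)*\mathbb Z/2\to\bigl(\pi_1(M_0)/N(C)\bigr)*\mathbb Z/2$$
records the crossing word with respect to $\eta^*C$. Its kernel $N(\eta^*C)$ is therefore determined by $N(C)$.

Conversely, $\eta_*$ is surjective, kills the exceptional curve, and maps the other curves of $\eta^*C$ to those of $C$. Hence $N(C)=\eta_*N(\eta^*C)$. ∎

### B.3 Proof of Proposition 1

**Fact 5** (Chillingworth [4]; see [11, Proposition 25]). *The mapping class group of a sphere blown up at $g\ge1$ points is generated by Dehn twists along lifts of curves passing through $0$, $2$ or $4$ of the points, and by crosscap slides supported over discs containing exactly two of the points.*

For $g\le1$, the kernel is trivial. For $g=2$, it is generated by the central element $c_1^2=c_2^{-2}$, and the quotient $W_2$ has trivial centre. So the kernel is the centre of $\pi_1(M)$, and it does not depend on the system.

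For $g=3$, each generator $f$ in Fact 5 is the identity near one curve of $C$. Let $\eta$ be the blow-down of that curve to a Klein bottle. Both $C$ and $f(C)$ are obtained by applying $\eta^*$ to systems on the Klein bottle. By the case $g=2$ and Lemma 8, $N(f(C))=N(C)$.

For $g\ge4$, take a simple closed curve on the sphere that passes through exactly four of the blown-up points. Its lift $\gamma$ is two-sided and crosses $e_1,e_2,e_3,e_4$ once each, in this order after relabelling. Let $T$ be a Dehn twist along $\gamma$. For a suitable direction of the twist, $T^k(e_1)$ is freely homotopic to $e_1\gamma^k$, with both loops based at their intersection point. Its image in $W_g$ is conjugate to
$$s_1(s_1s_2s_3s_4)^k.$$
For $k\ne0$, this word reduces cyclically to length $4|k|-1$, so it has infinite order. Thus $e_1^2\in N(C)$, while $T^k(e_1)^2\notin N(C)$. ∎

## C Proof of Theorem 2: The canonical kernel

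**Pulling back kernels.** For the blow-up $\eta$ of a real point, set $\eta^*N(C)=N(\eta^*C)$. By Lemma 8, this operation is well defined and injective. The blow-up of a conjugate pair is a diffeomorphism on real loci, and we pull back kernels by that diffeomorphism.

Every birational morphism $\rho$ of smooth projective surfaces is a composition of such blow-ups. Two factorizations differ by successive exchanges of consecutive blow-ups whose centres are distinct closed points of the same surface. Choosing a system that misses both centres shows that an exchange does not affect the result. Hence $\rho^*$ is well defined, injective and compatible with composition.

**Definition of $N_X$.** Choose a birational morphism $\rho:\mathcal X\to\mathcal S$ to a Mori model. By Fact 1, $\mathcal S(\mathbb R)$ is a union of spheres, which carries only the empty system. Let $N_\rho$ be the pullback of its trivial kernel. We claim that $N_\rho$ does not depend on $\rho$.

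Let $\rho':\mathcal X\to\mathcal S'$ be another choice. By Fact 2, factor $\rho'\circ\rho^{-1}$ into links
$$\mathcal S=\mathcal S_0\leftarrow\mathcal T_1\to\mathcal S_1\leftarrow\cdots\leftarrow\mathcal T_m\to\mathcal S_m=\mathcal S'.$$
Each $\mathcal S_j(\mathbb R)$ is a union of spheres. So every component of $\mathcal T_j(\mathbb R)$ is a sphere or a projective plane, and every kernel on it is trivial. In particular, the two kernels pulled back to $\mathcal T_j$ agree.

Choose a birational morphism $\eta:\mathcal Y\to\mathcal X$ such that all the induced maps $\mathcal Y\dashrightarrow\mathcal T_j$ are morphisms. The kernels pulled back to $\mathcal Y$ from $\mathcal S_0,\dots,\mathcal S_m$ all agree. Thus $\eta^*N_\rho=\eta^*N_{\rho'}$, and injectivity gives $N_\rho=N_{\rho'}$.

We set $N_X=N_\rho$. Property 2 holds by construction. Moreover, $N_Y=\eta^*N_X$ for every birational morphism $\eta:\mathcal Y\to\mathcal X$.

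**Invariance.** Let $f:X\to X'$ be an isomorphism. Its base points are non-real, so it is resolved by a morphism $\eta:\mathcal Y\to\mathcal X$ that blows up only non-real points. The morphism $\eta'=f\circ\eta$ is a local isomorphism at every real point, so it too blows up only non-real points. Both are diffeomorphisms on real loci, and
$$\eta^*N_X=N_Y=\eta'^*N_{X'}.$$
Therefore $f=\eta'\circ\eta^{-1}$ sends $N_X$ to $N_{X'}$. ∎

## D Proof of Theorem 3: Equivalence of approximation properties

### D.1 Proof of Theorem 3

Statements 1 and 2 are equivalent by Theorem 1. Since $N_X=N(C_0)$, statements 3 and 4 are equivalent by Lemma 7. A limit of automorphisms is isotopic to an automorphism, so 1 implies 3 by Theorem 2.

Assume 3. After composing with an automorphism, we may suppose that $f$ preserves each component. By Theorem 2, it still satisfies 3. Lemma 7 gives a sequence of moves
$$C_0,\ C_1,\ \dots,\ C_m=f(C_0).$$

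We construct $k_j\in G(X)$, preserving each component, with $k_j(C_j)=C_0$. Start with $k_0=\mathrm{Id}$. Given $k_j$, the system $k_j(C_{j+1})$ is one move away from $C_0$. Composing $k_j$ with the map provided by Lemma 11 gives $k_{j+1}$.

Finally, $k_m\circ f$ preserves $C_0$ and each component, so it lies in $G(X)$ by Lemma 10. Hence $f\in G(X)$. ∎

### D.2 Reversing the orientation of one sphere

**Lemma 9.** *$G(S)$ contains every diffeomorphism of $S$ that preserves each component.*

*Proof.* The orientation-preserving diffeomorphisms of a sphere form a connected group [16]. By Theorem 1, it suffices to find, for each $i$, an automorphism that preserves all the spheres and reverses the orientation of the $i$-th one only.

Write $P=P_1P_2$ with $P_1=(x-a_{2i-1})(a_{2i}-x)$. Then $P_2$ has no zero on $I_i$, and $P_1$ has no zero on $I\setminus I_i$. Choose real polynomials $u,v$ such that $(u,v)$ is uniformly close to $(0,1)$ on $I_i$ and to $(1,0)$ on $I\setminus I_i$. Since $w\bar w=P_1P_2$, the second coordinate of $h_{P_1u,\,v}$ has the two expressions
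$$\frac{P_1uw+Pv}{vw+P_1u}=\bar w\cdot\frac{uw+P_2v}{u\bar w+P_2v}.$$

Over $I\setminus I_i$, the first denominator does not vanish, and the expression is close to $w$. Over $I_i$, the second denominator does not vanish, and the expression is close to $\bar w$. The same holds for the inverse $h_{P_1u,\,-v}$. So $h_{P_1u,\,v}$ is an automorphism, of degree $-1$ on the $i$-th sphere and of degree $1$ on the others. ∎

### D.3 Diffeomorphisms preserving the exceptional curves

**Lemma 10.** *If $f\in\mathrm{Diff}(S_Z)$ preserves each component and the set $C_0$, then $f\in G(S_Z)$.*

*Proof.* By Theorem 1, we may change $f$ by an isotopy. Local coordinates at the points of $Z$ identify neighbourhoods of the exceptional curves with neighbourhoods of the zero section in the tautological line bundle over $\mathbb{RP}^1$.

Tubular neighbourhoods are unique up to isotopy, and every diffeomorphism of a circle is isotopic to an isometry. We may therefore assume that, near each exceptional curve, $f$ is a fibrewise isometric bundle map covering an isometry of $\mathbb{RP}^1$. Such a bundle map is the lift of an orthogonal map of $\mathbb R^2$.

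Thus $f$ is the lift of a diffeomorphism of $S$ that preserves $Z$ and each component. Lemmas 9 and 6 give $f\in G(S_Z)$. ∎

### D.4 Realization of a move

**Lemma 11.** *If $C$ is obtained from $C_0$ by one move, there is $k\in G(S_Z)$, preserving each component, with $k(C)=C_0$.*

*Proof.* Suppose that the move replaces the exceptional curve $e$ over $p\in Z$ by $e'$. Put $X'=S_{\{p\}}$ and $Q=Z\setminus\{p\}$, so that $S_Z$ is the blow-up of $X'$ at $Q$. Both $e$ and $e'$ descend to one-sided curves, missing $Q$, in the component of $X'$ that is a projective plane.

Any two one-sided simple closed curves in a projective plane are isotopic. So some $k'\in\mathrm{Diff}_0(X')$, equal to the identity on the other components, sends $e'$ to $e$. The complement of $e$ in the projective plane is an open disc. After composing with an isotopy compactly supported in this disc, we may assume that $k'$ also fixes each point of $Q$.

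By Theorem 1, $k'\in G(X')$. By Lemma 6, its lift $k$ lies in $G(S_Z)$. This lift sends $e'$ to $e$ and preserves the other exceptional curves, so $k(C)=C_0$. ∎
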